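# Integer points in dilated polyhedra with bounded minors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an $m\times n$ integer matrix of rank $n$ whose $n\times n$ minors are at most $\Delta\ge2$ in absolute value. Let $b$ be an integer vector, and suppose that $P=\{x: Ax\le b\}$ is full-dimensional. Veselov and Chirkov proved that $P$ contains an integer point when $\Delta=2$. We extend their theorem to every $\Delta$. The polyhedron $kP$ contains an integer point for every positive integer $k\ge(\Delta-1)(\Delta-2)$, and for at least one positive integer $k\le\Delta-1$. If $P$ contains no integer point, then at each of its vertices some inequality has slack in $(0,\Delta-2]$. These three bounds do not depend on $n$, are best possible, and each gives their theorem at $\Delta=2$. We also decide integer feasibility in polynomial time when the greatest common divisor of the entries of $b$ is at least $(\Delta-1)(\Delta-2)$. For arbitrary $b$ and $\Delta\ge3$ this problem remains open.

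*Key words:* bounded minors; integer solution; dilation; Frobenius number.

Throughout, $A\in\mathbb Z^{m\times n}$ has rank $n$ and rows $A_1,\dots,A_m$, and $b\in\mathbb Z^m$. As in [1], $\Delta_n(A)$ is the largest absolute value of an $n\times n$ minor, and $M(A,b)=\{x\in\mathbb R^n: Ax\le b\}$. Thus $M(A,kb)=kM(A,b)$ for $k>0$. For a vertex $u$, let $N(u)$ be the cone with apex $u$ defined by the inequalities that are tight at $u$. The *slack* of the $i$-th inequality at $x$ is $b_i-A_ix$. A row is *primitive* if the greatest common divisor (GCD) of its entries is 1. We fix an integer $\Delta\ge2$ with $\Delta_n(A)\le\Delta$ and put
$$K=\max\{1,(\Delta-1)(\Delta-2)\}.$$

We shall often pass to an affine subspace. Let $A_I$ consist of $r<n$ independent rows, and let $\gamma$ be the GCD of its $r\times r$ minors. There is a unimodular matrix $U$ such that $A_IU=(H\ \ 0)$ and $|\det H|=\gamma$ (see [2, Chapters 4 and 5]). In particular, $A_Ix=\gamma b_I$ has an integer solution. Let $V$ consist of the last $n-r$ columns of $U$, and put $\bar A=AV$. If $x^0$ is an integer solution of $A_Ix=b_I$, then all integer solutions are given by
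$$x=x^0+Vy,\qquad y\in\mathbb Z^{n-r}.\tag{1}$$
This substitution turns $Ax\le b$ into $\bar Ay\le b-Ax^0$. Likewise, $x=kx^0+Vy$ turns $Ax\le kb$ into $\bar Ay\le k(b-Ax^0)$. The matrix $\bar A$ has rank $n-r$. The rows of $AU$ indexed by $I$, together with any $n-r$ other rows, form a block triangular matrix. Therefore $\Delta_{n-r}(\bar A)\le\Delta/\gamma$.

The case $\Delta=2$, $k=1$ of the following statement is [1, Theorem 1].

**Theorem 1** *If $M(A,b)$ is full-dimensional, then $M(A,kb)$ contains an integer point for every integer $k\ge K$.*

**Proof.** We use induction on $n$. Redundant inequalities may be deleted, so we assume that every row defines a facet of $M=M(A,b)$.

Let $n=1$. If $M$ is a ray, the assertion is obvious. Otherwise $M$ is a segment whose endpoints have denominators at most $\Delta$. It therefore contains two neighbours $a/p<a'/q$ in the ordered set of all reduced fractions with denominator at most $\Delta$. For such neighbours $a'p-aq=1$ [3, Theorem 28]. Hence $p$ and $q$ are coprime, and $(p-1)(q-1)\le(\Delta-1)(\Delta-2)\le k$. By Sylvester's theorem (see [4]), $k=\alpha p+\beta q$ with nonnegative integers $\alpha,\beta$. The fraction $(\alpha a+\beta a')/k$ lies between $a/p$ and $a'/q$, so $\alpha a+\beta a'\in kM$.

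Let $n\ge2$. If some row $A_i$ is primitive, then the hyperplane $A_ix=b_i$ contains an integer point. As in [1], we apply (1) to this hyperplane and use the induction hypothesis on the corresponding facet.

It remains to treat the case in which no row is primitive. Then $2^n\le\Delta$. We need the following claim, which we state generally enough for later use.

*Claim. Let $u$ be a vertex of a full-dimensional polyhedron $M(A,b)$, and suppose that no primitive row defines a facet of $N(u)$. Then $N(u)$ contains an integer point $z$ such that*
$$\|A(z-u)\|_\infty\le\Delta-1\quad\text{if } n=1,\qquad\qquad \|A(z-u)\|_\infty<\tfrac34\Delta\quad\text{if } n\ge2.\tag{2}$$

The cone $C=N(u)-u$ is pointed and full-dimensional. Select one defining row for each of its facets, and call these the facet rows. Take a chain of faces
$$C=C_0\supset C_1\supset\dots\supset C_n=\{0\},\qquad \dim C_l=n-l.$$
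Number the rows so that $A_1,\dots,A_n$ are facet rows and $C_l=\{x\in C_{l-1}: A_lx=0\}$. These $n$ rows are independent. After a unimodular change of variables they form a lower triangular matrix with positive diagonal entries $d_1,\dots,d_n$. The GCD of $A_l$ divides $d_l$, so $d_l\ge2$.

For each $l$, choose an extreme ray of $C_{l-1}$ that does not lie in $C_l$. Let $r_l$ be the vector on this ray with $A_lr_l=-1$. The first $l-1$ coordinates of $r_l$ are zero, and the $l$-th is $-1/d_l$.

The ray is also an extreme ray of $C$. Hence $A_1,\dots,A_{l-1}$ can be extended to $n-1$ independent facet rows that vanish on $r_l$. Together with $A_l$ they form a nonsingular matrix $B_l$, and $-r_l$ is a column of $B_l^{-1}$. With $A_1,\dots,A_l$ placed first, $B_l$ is block triangular, and each of its other $n-l$ rows has GCD at least 2. Thus $|\det B_l|\ge d_1\cdots d_l\,2^{n-l}$. By Cramer's rule,
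$$\|Ar_l\|_\infty\le\frac{\Delta}{d_1\cdots d_l\,2^{n-l}}.\tag{3}$$

The first coordinate of $u$ is $b_1/d_1$. Choose $\lambda_1\in\{0,\dots,d_1-1\}$ so that the first coordinate of $u+\lambda_1r_1$ is an integer. Then, for $l=2,\dots,n$ in turn, choose a real number $\lambda_l\in[0,d_l)$ so that the $l$-th coordinate of $u+\lambda_1r_1+\dots+\lambda_lr_l$ is an integer. This does not change the earlier coordinates. So $z=u+\sum_l\lambda_lr_l$ is an integer point of $N(u)$.

We estimate $\|A(z-u)\|_\infty$ by (3). For $n=1$ it is at most $(d_1-1)\Delta/d_1\le\Delta-1$, because $d_1\le\Delta$. For $n=2$ it is less than
$$\frac{(d_1-1)\Delta}{2d_1}+\frac{\Delta}{d_1}=\frac\Delta2+\frac{\Delta}{2d_1}\le\frac34\Delta .$$
For $n\ge3$ each of the $n$ terms is less than $\Delta/2^{n-1}$, and $n/2^{n-1}\le3/4$. The claim is proved.

Return to the case in which $n\ge2$ and no row is primitive. Let $u$ be a vertex of $M$. Apply the claim to the vertex $ku$ of $M(A,kb)$, and let $z$ be the resulting point. It satisfies all inequalities of $Ax\le kb$ that are tight at $ku$. We show that each of the other inequalities has slack
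$$k(b_i-A_iu)\ge\tfrac34\Delta-1.\tag{4}$$
Then (2) gives $A_iz<kb_i+1$. Both $A_iz$ and $kb_i$ are integers, so $z\in M(A,kb)$.

Suppose first that $\Delta\ge7$. By Cramer's rule, every positive slack at $u$ is at least $1/\Delta$. Inequality (4) follows from $(\Delta-1)(\Delta-2)/\Delta\ge\frac34\Delta-1$, which is equivalent to $\Delta^2-8\Delta+8\ge0$.

Now let $4\le\Delta\le6$. Then $n=2$. Every row lies in a nonsingular $2\times2$ submatrix, and the determinant of such a submatrix is a multiple of the product of the GCDs of its rows. Hence every row has GCD 2 or 3, and each of these determinants equals that product up to sign. It follows that $6u\in\mathbb Z^2$. So $A_iu$ is a multiple of $1/3$ or of $1/2$, and every positive slack at $u$ is at least $1/3$. For $\Delta=4,5,6$ the values of $K/3$ are $2,\,4,\,20/3$, while those of $\frac34\Delta-1$ are $2,\,11/4,\,7/2$. This proves (4). $\square$

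The number $K$ cannot be decreased for any $\Delta\ge3$ and any $n$. Consider the system
$$\Delta x_1\ge1,\qquad(\Delta-1)x_1\le1,\qquad x_2,\dots,x_n\ge0.\tag{5}$$
When its right-hand side is multiplied by $K-1$, it forces
$$\Delta-3+\frac1\Delta\le x_1\le\Delta-2-\frac1{\Delta-1},$$
and no integer lies in this interval.

The proof gives an algorithm. For $n=1$ we simply round an endpoint. In the other cases, redundant rows, vertices, the chain of faces and the rays $r_l$ are found by linear programming, and the changes of variables by computing Hermite normal forms [2]. There are fewer than $n$ passages to a facet. Each subspace that occurs is defined by rows of the original system, so a parametrization (1) of polynomial size can be recomputed from the input at each step. The running time is therefore polynomial in the encoding length of $A$, $b$ and $k$. The number $\Delta$ need not be fixed or known.

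Let us compare Theorem 1 with the bounds that follow from earlier work. Celaya, Kuhlmann, Paat and Weismantel [5] proved that a full-dimensional polyhedron $M(A,b)$ without integer points, with $n\ge2$, has width less than $\frac{4n+2}{9}\Delta-1$ in the direction of some facet-defining row. This gives a threshold for $k$ of order $n\Delta^2$. Kuhlmann and Weismantel [6] proved that the vertices of the integer hull lie on faces of dimension at most $\Delta-1$. Applied to $N(u)$ and combined with the proximity argument of [7], their theorem gives a threshold of order $\Delta^3$. Theorem 1 gives the exact value.

If one multiplier is enough, it can be taken much smaller.

**Theorem 2** *If $M(A,b)$ is full-dimensional, then $M(A,kb)$ contains an integer point for some $k\in\{1,\dots,\Delta-1\}$.*

**Proof.** We follow the same induction. For $n=1$ and a ray, take $k=1$. For a segment, the coprime denominators $p$ and $q$ cannot both equal $\Delta$, so we take $k=\min\{p,q\}$. For $n\ge2$, a facet defined by a primitive row is handled by (1).

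We may thus assume that $n\ge2$ and that no row is primitive. Take an edge of $M(A,b)$, bounded or not, and $n-1$ independent rows $A_I$ that are tight on it. Let $\gamma$ be the GCD of the maximal minors of $A_I$. The line $A_Ix=\gamma b_I$ contains an integer point. So (1) turns the corresponding edge of $M(A,\gamma b)$ into a segment or a ray in $\mathbb R$, defined by integer inequalities with coefficients at most $\Delta'=\lfloor\Delta/\gamma\rfloor$ in absolute value.

Some coefficient is nonzero. It is divisible by the GCD of its row of $A$, so $\Delta'\ge2$. The case $n=1$ now gives a multiplier $k'\le\Delta'-1$ for this segment or ray. Hence $k=\gamma k'$ is a multiplier for $M(A,b)$, and $k\le\Delta-\gamma\le\Delta-1$. $\square$

This bound is also exact. If $1\le k\le\Delta-2$, then system (5) with its right-hand side multiplied by $k$ forces $0<x_1<1$.

We now consider $M(A,b)$ itself, without dilation.

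**Theorem 3** *Let $u$ be a vertex of a full-dimensional polyhedron $M(A,b)$. Then $N(u)$ contains an integer point $z$ with $\|A(z-u)\|_\infty\le\Delta-1$.*

**Proof.** We use induction on $n$. Suppose that a primitive row defines a facet of $N(u)$. If $n=1$, then $u$ is an integer and we take $z=u$. If $n\ge2$, apply (1) to the hyperplane of this facet, keeping all rows of $A$. The row defines a facet of $M(A,b)$ as well, since the two sets coincide near $u$. The point $u$ is a vertex of that facet, and its cone there is the chosen facet of $N(u)$. The induction hypothesis gives the required point.

If there is no such row, we use the claim from the proof of Theorem 1. For $n\ge2$ there are two or more independent facet rows, none of them primitive, so $\Delta\ge4$ and $\frac34\Delta\le\Delta-1$. $\square$

**Corollary 4** *If $M(A,b)$ is full-dimensional and contains no integer point, then for every vertex $u$ there is an index $i$ such that*
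$$0<b_i-A_iu\le\Delta-2 .$$

**Proof.** Suppose that every positive slack at $u$ exceeds $\Delta-2$, and take $z$ from Theorem 3. It satisfies the inequalities that are tight at $u$. For the others, $A_iz\le A_iu+\Delta-1<b_i+1$. Hence $z\in M(A,b)$, a contradiction. $\square$

For $\Delta\ge3$, the system $1\le\Delta x_1\le\Delta-1$, $x_2,\dots,x_n\ge0$ shows that the bounds in Theorem 3 and Corollary 4 are attained. For $\Delta=2$ the interval in Corollary 4 is empty, and we again obtain [1, Theorem 1].

When $N(u)$ is simplicial, Theorem 3 follows from Gomory's group argument [8]. That argument underlies the width bounds for simplices in [9] (see also [10]), and it shows that most right-hand sides are tractable for fixed $\Delta$ (see [11]). Theorem 3 allows any number of tight inequalities. The bound $\Delta-2$ is also known for the width in some facet direction when all $n\times n$ minors lie in $\{0,\pm t,\pm2t\}$ for some $t$ [5], which extends a result of [12]. Corollary 4 makes no such assumption on the minors, but it bounds a slack at each vertex and not the width.

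Theorem 1 also implies that integer points occur near every point of the dilated polyhedron.

**Theorem 5** *Let $M(A,b)$ be full-dimensional, and let $k\ge K$ be an integer. For every $x\in M(A,kb)$ there is an integer point $z\in M(A,kb)$ with $\|A(z-x)\|_\infty<3K$.*

**Proof.** First let $y$ be a point of any full-dimensional polyhedron $M(A,b')$ with $b'\in\mathbb Z^m$. Let $Q$ be the set of points $w\in M(A,b')$ such that
$$\lceil A_iy\rceil-1\le A_iw\le\lfloor A_iy\rfloor+1\qquad(i=1,\dots,m).$$
The point $y$ satisfies the added inequalities strictly, so $Q$ is full-dimensional. The $n\times n$ minors of its matrix are at most $\Delta$ in absolute value, and $\|A(w-y)\|_\infty\le1$ on $Q$. By Theorem 1, $sQ$ contains an integer point for each integer $s\ge K$. Thus there is a point $z'$ with
$$z'\in M(A,sb')\cap\mathbb Z^n,\qquad\|A(z'-sy)\|_\infty\le s.\tag{6}$$

Now write $k=qK+s$ with integers $q\ge0$ and $K\le s<2K$. Apply (6) with $b'=b$, $y=x/k$ and multiplier $s$, and call the resulting point $z_1$. If $q=0$, put $z_2=0$. Otherwise apply (6) with $b'=qb$, $y=qx/k$ and multiplier $K$, and call the resulting point $z_2$. Then $z=z_1+z_2$ satisfies $Az\le(s+qK)b=kb$ and $\|A(z-x)\|_\infty\le s+K<3K$. $\square$

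Finally, we drop the assumption of full dimension.

**Theorem 6** *Let $M(A,b)$ be non-empty, and let $k\ge K$ be an integer. Then $M(A,kb)$ contains an integer point if and only if its affine hull does. One can decide this, and find such a point if it exists, in time polynomial in the encoding length of $A$, $b$ and $k$.*

**Proof.** Necessity is clear. Sufficiency is clear if $M(A,b)$ is a point, and it is Theorem 1 if $M(A,b)$ is full-dimensional. In the remaining case the affine hull of $M(A,b)$ is $\{x: A_Ix=b_I\}$ for a set of $r$ independent rows, $0<r<n$. Let $\gamma$ be the GCD of the maximal minors of $A_I$.

The integers $t$ with $tb_I\in A_I\mathbb Z^n$ form a group $q\mathbb Z$ with $q\ge1$, and $q$ divides $\gamma$. By assumption, $k=qk'$ for an integer $k'\ge1$. Substitution (1) turns $M(A,qb)$ into a full-dimensional polyhedron whose maximal minors are at most $\Delta'=\lfloor\Delta/q\rfloor$ in absolute value. If $\Delta'\le2$, Theorem 1 applies to it with any positive integer multiplier. If $\Delta'\ge3$, then
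$$(\Delta'-1)(\Delta'-2)\le\frac{(\Delta-q)(\Delta-2q)}{q^2}\le\frac{k}{q^2}\le k',$$
so Theorem 1 applies with the multiplier $k'$. In both cases $M(A,kb)$ contains an integer point.

The set $I$ is found by linear programming, and $q$ and (1) are computed from a Hermite normal form [2]. We then run the algorithm of Theorem 1. $\square$

**Corollary 7** *For systems $Ax\le b$ in which the GCD of the entries of $b$ is at least $(\Delta-1)(\Delta-2)$, one can find an integer solution, or prove that there is none, in polynomial time.*

**Proof.** The case $b=0$ is trivial. Otherwise let $k$ be this GCD. Test by linear programming whether $M(A,b/k)$ is empty, and if it is not, apply Theorem 6. $\square$

For $\Delta=3$ this covers every right-hand side whose entries have a common divisor greater than 1.

**Corollary 8** *Let $p$ be a prime. If $Ax\le b$ has a rational solution whose denominators are powers of $p$, then it has a solution in $p^{-j}\mathbb Z^n$ with $p^j<p\Delta^2$.*

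**Proof.** Let $q$ be the least positive integer such that the affine hull of $M(A,qb)$ contains an integer point. As in the proof of Theorem 6, the integers with this property are exactly the multiples of $q$. Moreover, $q=1$ in the full-dimensional case. Otherwise $q$ divides $\gamma$, which divides a nonzero $n\times n$ minor of $A$. Hence $q\le\Delta$, and by assumption $q$ is a power of $p$. Let $k=p^j$ be the least power of $p$ that is at least $\Delta^2$. Then $q$ divides $k$ and $K\le k<p\Delta^2$, so Theorem 6 applies. $\square$

Abdi, Cornuéjols, Guenin and Tunçel [13] bound such denominators in terms of $n$ and the entries of $A$. The bound in Corollary 8 involves only $p$ and $\Delta$.

Two questions are not settled here. The first is whether a polyhedron without integer points always has width bounded by a function of $\Delta$ alone [5]. The second is whether integer feasibility is polynomial for arbitrary $b$ when $\Delta\ge3$ is fixed [6]. For $\Delta=2$ both are answered in [1], and the optimization problem is solved in [14]. For $\Delta=3$, Theorem 6 settles feasibility of $Ax\le kb$ for every integer $k\ge2$ and leaves only $k=1$.
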